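\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Proj}{Proj}

\title{Global position tracking for quadrotors from\\ position and biased gyro measurements alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadrotor is shown to be able to track a position trajectory from every initial state using only its position and a biased gyro, with no attitude, vector or velocity measurement and no excitation condition on the reference. The inertia is unknown, and only bounds on the mass, the bias and the bias rate are used. The required thrust vector must have magnitude strictly inside prescribed positive limits, and two derivatives with known bounds. Bounded torque disturbances, and smooth force disturbances compatible with this condition, leave no residual error. A sufficiently small additional force of arbitrary form causes a proportional position error, and without it the convergence is exponential at any prescribed rate. With a constant bias and a known desired attitude, one reference vector that stays away from the desired thrust axis also gives heading tracking. The torque is bounded, though not by a prescribed limit. Exact convergence uses noise-free position readings and a measurement step that tends to zero; a positive minimum step gives practical stability under small position noise. Lower bounds show that, without vector measurements, the same error estimate is impossible at a bounded sampling rate.
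\end{abstract}

\section{Introduction}

Quadrotors produce thrust along one body axis and must rotate in order to translate. Most tracking controllers therefore combine an outer loop, which selects a thrust vector, with an inner loop, which turns the vehicle towards it \citep{hua,lee}. Hybrid feedback makes such designs global \citep{casau,naldi}. More recently, \citet{martins} obtained robust global asymptotic and semi-global exponential tracking under thrust and torque limits, and \citet{willebeek} obtained global practical tracking of references that include free fall. All these controllers take the attitude as a measured signal.

A second line of work replaces the attitude by vector measurements, that is, body-frame readings of inertial directions \citep{tayebi}. \citet{roberts} regulate the position with GPS, a magnetometer and an accelerometer, treating the angular velocity as an input. The closest result to the present one is Theorem 1 of \citet{et}. It states practical stability of the tracking error, with exponential convergence when there are no disturbances, for initial attitudes away from a critical set. It requires the position, the velocity, two noncollinear reference vectors, a gyro with constant bias, the mass and the inertia matrix.

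The two vectors are a demanding requirement. An accelerometer does not measure a constant inertial direction in flight, and a magnetometer is easily disturbed. Without them, however, neither the heading nor the gyro bias about the thrust axis is observable at hover, although the heading determines in which direction a torque tilts the thrust. Position-aided observers recover the attitude when the motion is persistently exciting \citep{vangoor}, which excludes references with long stops.

This paper removes the vector measurements from the position-tracking problem. The controller reads the acceleration error from second differences of the position and finds the effect of its own commands by three probing pulses. The pulses shrink while the error is small and grow when it is not. The contributions are as follows: (1) position tracking is achieved from every initial state, at any prescribed exponential rate, with only the position and a gyro whose bias may vary in time (Theorem \ref{thm:main}); (2) the inertia is not needed and the mass is needed only within bounds, while bounded torque disturbances and smooth force disturbances within the thrust limits are rejected exactly, and a small remaining force has a linear effect on the position error; (3) for a constant bias and a known desired attitude, one suitably placed vector is enough to track the heading too; and (4) lower bounds show what no controller without vector measurements can do (Theorem \ref{thm:limits}). We know of no earlier global tracking result with the sensors in (1).

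The price is bandwidth. Exact convergence requires noise-free position readings, and the measurement step then tends to zero while the gain of the rate loop grows. The torque stays bounded, but no prescribed torque limit is enforced. Theorem \ref{thm:limits} shows that an unbounded sampling rate is unavoidable for the estimate obtained here. With a positive minimum step, the controller tolerates small position noise and gives practical stability.

Several ingredients are borrowed. The outer loop combines the nested saturations of \citet{teel} with the two filters and the change of coordinates of \citet{martins}. The thrust vector is treated as a state, as in \citet{falconi}. The rate loop is a funnel controller \citep{ilchmann} whose funnel may shrink to zero \citep{leetrenn}. Alternating observation and steering phases goes back to \citet{coron} and \citet{shim}. Incremental corrections based on measured acceleration, and identification by successive pulses, are used in flight by \citet{smeur} and \citet{blaha}. The variable step follows an idea of \citet{levant} and resembles the zooming of \citet{liberzon}. The new elements are the cycle that controls the thrust vector without attitude information, its global analysis, and the lower bounds.

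Section \ref{sec:prel} gives the model and the measurements, and Section \ref{sec:prob} states the problem. Section \ref{sec:design} designs the position, thrust-vector and heading controllers, and then proves the main result. Section \ref{sec:limits} examines four worst-case scenarios, and Section \ref{sec:conc} concludes. The appendix contains the proof of the main technical lemma.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|\cdot\|_\infty$ is the supremum over time. The standard basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $u^\wedge v=u\times v$. The function $\sat_c$ clips each component to $[-c,c]$. Class $\mathcal K$ consists of the continuous increasing functions on $[0,\infty)$ that vanish at zero. Complex arguments lie in $(-\pi,\pi]$, with $\arg 0=0$. Units are fixed, and all quantities are treated as pure numbers. External signals are measurable, and differential equations hold almost everywhere.

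For $\xi\in\mathbb R^3$ let
\[
A(\xi):=\xi_3I_3+(e_3\times\xi)^\wedge ,\qquad\text{so that}\qquad A(\xi)e_3=\xi .
\]
Write $q\neq0$ as $\|q\|(\cos\vartheta\,e_3+\sin\vartheta\,e_\perp)$, where $\vartheta\in[0,\pi]$ and $e_\perp$ is a unit vector orthogonal to $e_3$, taken to be $e_1$ if $\sin\vartheta=0$. Define $\Log q:=\vartheta e_\perp+(\ln\|q\|)e_3$. Then
\begin{equation}\label{eq:log}
\exp\big(A(\Log q)\big)e_3=q,\qquad \|\Log q\|\le \mathrm{const}\cdot\|q-e_3\|,
\end{equation}
where the constant depends only on positive lower and upper bounds for $\|q\|$.

\subsection{Quadrotor model}
The model is that of \citet{et}:
\begin{align}
\dot x&=v, & m\dot v&=-mge_3+fRe_3+f_d,\label{eq:trans}\\
\dot R&=R\omega^\wedge, & M\dot\omega&=(M\omega)^\wedge\omega+\tau+\tau_d.\label{eq:rot}
\end{align}
Here $x,v$ are the inertial position and velocity, $R\in SO(3)$ is the attitude and $\omega$ is the body angular velocity. The inputs are the thrust $f$ and the torque $\tau$, and $f_d(t),\tau_d(t)$ are disturbances. Put
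\[
\rho:=Re_3,\qquad G:=\frac fmR,\qquad F:=Ge_3 .
\]
Thus $\rho$ is the thrust axis and $F$ is the thrust vector per unit mass. None of these three signals is measured.

\subsection{Measurements}
The position controller receives only
\begin{equation}\label{eq:meas}
x_m=x+n_x,\qquad \omega_g=\omega+b(t),
\end{equation}
where the noise satisfies $\|n_x(t)\|\le\nu$ for all $t$. The design rests on two assumptions about the vehicle and its gyro.
\begin{itemize}
\item Assumption A1: The mass lies in a known interval $[m_1,m_2]$ with $m_1>0$. The matrix $M=M^T>0$ is unknown, and $\tau_d$ is bounded with an unknown bound.
\item Assumption A2: The bias is Lipschitz, and $\|b\|,\|\dot b\|\le\mu_b$ for a known $\mu_b$.
\end{itemize}

\section{Control problem statement}\label{sec:prob}

Let $x_d(t)$ be a twice continuously differentiable reference, and let $\tilde x=x-x_d$ and $\tilde v=v-\dot x_d$. Split the force disturbance as $f_d=f_s+f_r$, where $f_s$ is to be rejected exactly and $f_r$ is a bounded remainder. Either part may be zero. The required thrust vector and its direction are
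\[
F_d:=\ddot x_d+ge_3-f_s/m,\qquad \rho_d:=F_d/\|F_d\|,
\]
and \eqref{eq:trans} gives
\begin{equation}\label{eq:err}
\ddot{\tilde x}=F-F_d+f_r/m .
\end{equation}
Let thrust limits $0<f_{\min}<f_{\max}$ be prescribed.
\begin{itemize}
\item Assumption A3: $F_d$ has a Lipschitz derivative. For known $\mu_d$ and $\gamma>0$,
\[
\|\dot F_d\|,\ \|\ddot F_d\|\le\mu_d,\qquad f_{\min}+2\gamma\le m\|F_d\|\le f_{\max}-2\gamma .
\]
\end{itemize}
The signal $F_d$ itself need not be known. The first objective is to drive $(\tilde x,\tilde v,F-F_d)$ to zero, up to the effect of $f_r$ and $n_x$, while $f\in[f_{\min},f_{\max}]$ and $\omega,\tau$ stay bounded.

The second objective is to track a heading. The next assumption is used for this purpose only.
\begin{itemize}
\item Assumption A4: The bias is constant. A desired attitude $R_d(t)$ with $R_de_3=\rho_d$ is known, and $\dot R_d=R_d\omega_d^\wedge$ with $\omega_d$ bounded and Lipschitz. Measurements $v_i=R^Tr_i$ of $n\ge1$ known constant unit vectors are available, and $\sum_i\|r_i\times\rho_d(t)\|^2\ge c_0>0$ for all $t$.
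\end{itemize}
The direction $\rho_d$ is known, for instance, when $f_s=0$. The last inequality holds for every $\rho_d$ if two of the $r_i$ are noncollinear. It holds with one vector if that vector stays away from $\pm\rho_d$.

\section{Tracking controller design}\label{sec:design}

\subsection{Position controller design}
Choose a convergence rate $\lambda>0$, and let $\kappa=2\lambda$ and $c=\gamma/(6m_2)$. The corrective acceleration $y$ is generated, from zero initial conditions, by
\begin{equation}\label{eq:outer}
\begin{aligned}
\dot{\hat x}&=\hat v+2\kappa\iota, & \dot{\hat v}&=y+\kappa^2\iota, & \iota&=x_m-x_d-\hat x,\\
\dot y&=\kappa(y_f-y), & \dot y_f&=\kappa(\sigma-y_f), & \sigma&=-\sat_{3c}\big(\zeta_2+\sat_c(\zeta_1)\big),
\end{aligned}
\end{equation}
where $\zeta_1=\kappa^2\hat x+3\kappa\hat v+2y+y_f$ and $\zeta_2=\kappa\hat v+y+y_f$. Define the target thrust vector and the thrust-vector error by
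\[
T:=F_d+y,\qquad z:=F-T .
\]
Then \eqref{eq:err} becomes
\begin{equation}\label{eq:err2}
\ddot{\tilde x}=y+z+f_r/m .
\end{equation}
The norms of $\sigma$, $y_f$ and $y$ never exceed $6c$. With $\mu:=\mu_d+12\kappa c+24\kappa^2c$, it follows that, whatever the inner loop does,
\begin{equation}\label{eq:Tbounds}
m\|T\|\in\mathcal I:=[f_{\min}+\gamma,f_{\max}-\gamma],\qquad \|\dot T\|,\ \|\ddot T\|,\ \|\ddot y\|\le\mu .
\end{equation}

\begin{proposition}[\textbf{Stability of the position loop}]\label{prop:pos}
Let $X=(\tilde x,\tilde v,\hat x,\hat v,y,y_f)$. There are $d_0,C_1>0$ and $\alpha_1\in\mathcal K$, depending only on $c$ and $\lambda$, such that the conditions
\[
\|X(0)\|\le r,\qquad \|z+f_r/m\|+\|n_x\|\le re^{-\lambda t}+d,\qquad 0\le d\le d_0
\]
imply $\|X(t)\|\le\alpha_1(r)e^{-\lambda t}+C_1d$ for all $t\ge0$.
\end{proposition}

\begin{proof}
The pair $(\tilde x-\hat x,\tilde v-\hat v)$ obeys a linear system with all eigenvalues at $-\kappa$, driven by $z+f_r/m$ and $n_x$. Hence $\|\iota\|\le\mathrm{const}\cdot(re^{-\lambda t}+d)$. Differentiation gives
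\[
\dot\zeta_1=\kappa(\zeta_2+\sigma+5\kappa^2\iota),\qquad \dot\zeta_2=\kappa(\sigma+\kappa^2\iota).
\]
In the region where $|\zeta_{1,i}|\le c$ and $|\zeta_{2,i}|\le2c$ for $i=1,2,3$, one has $\sigma=-\zeta_1-\zeta_2$. There the system is linear and block triangular, with all eigenvalues at $-2\lambda$. The solution of this linear system is bounded by $\mathrm{const}\cdot(re^{-\lambda t}+d)$. For small $r$ and $d_0$ it never leaves the region, so the claim holds with a bound linear in $r$.

For general $r$, reduce $d_0$, independently of $r$, so that $\kappa^2\|\iota\|\le c/10$ after a time depending only on $r$. From then on, $|\zeta_{2,i}|$ decreases at rate at least $0.9\kappa c$ whenever it is at least $2c$. Once $|\zeta_{2,i}|\le2c$, the outer saturation is inactive and $\dot\zeta_{1,i}=\kappa(-\sat_c(\zeta_{1,i})+5\kappa^2\iota_i)$. So $|\zeta_{1,i}|$ decreases at rate at least $\kappa c/2$ whenever it is at least $c$. The system is globally Lipschitz. Therefore the time at which the linear region is entered for good, and the size of $X$ until that time, are bounded by nondecreasing functions of $r$. The linear estimate applies afterwards, with a coefficient of $d$ independent of $r$. One function $\alpha_1\in\mathcal K$ dominates the coefficients of $e^{-\lambda t}$ in both cases.
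\end{proof}

\subsection{Thrust-vector controller design}

\noindent\textit{Commands and parameters.}
The inner loop generates a continuous signal $w\in\mathbb R^3$, which sets the angular velocity command $u$ and the thrust through
\begin{equation}\label{eq:commands}
u=e_3\times w+u_\psi e_3,\qquad \dot f=(e_3^Tw)f,\qquad f(0)\in\mathcal I .
\end{equation}
The yaw command $u_\psi$ is any causal signal with a fixed Lipschitz constant and $|u_\psi|\le\bar u$. For position tracking, $u_\psi=0$ will do. Let $\eta>0$ be a small design parameter, and set
\[
\varphi_1=\frac{f_{\min}}{m_2},\quad \varphi_2=\frac{f_{\max}}{m_1},\quad \bar w=\frac{\mu}{\varphi_1}+\mu_b,\quad \Lambda=1+\lambda+\mu+\bar w+\bar u,\quad P=\frac{\Lambda^2}{\eta^2}.
\]
Let $\Proj$ be the nearest-point projection onto the ball $\|w\|\le\bar w$. Choose $w_0$ in this ball, an initial probing amplitude $a_0\in(0,\eta]$, and a minimum amplitude $a_{\min}\in[0,a_0]$.

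Let $s:=\omega_g-u$ and $t_0:=2\|s(0)\|$. During the start-up interval $[0,t_0]$, $w=w_0$ and the thrust is held at $f(0)$. The thrust equation in \eqref{eq:commands} applies from $t_0$ on.

\medskip\noindent\textit{The cycle.}
After $t_0$, time is divided into cycles $[t_k,t_{k+1}]$, $k\ge0$. Cycle $k$ starts with an amplitude $a=a_k$ and a baseline $w_k$. It consists of slots of length
\[
h=h_k:=\sqrt{a_k/P},
\]
slot $j$ being $[t_k+(j-1)h,t_k+jh]$. Let $\theta\in[0,1]$ denote normalized time within a slot, and let $\beta(\theta)=6\theta(1-\theta)$, which has unit integral. With $\tilde x_m=x_m-x_d$, the error $z$ is read through
\begin{equation}\label{eq:reading}
\hat z_j:=\frac{\tilde x_m(t_k+(j+1)h)-2\tilde x_m(t_k+jh)+\tilde x_m(t_k+(j-1)h)}{h^2}-y(t_k+jh).
\end{equation}
The command is $w=w_k$ except where the following steps say otherwise.
\begin{enumerate}[1.]
\item \emph{Test.} At the end of slot 3, the cycle \emph{passes} if $\|\hat z_1\|\le a$ and $\|\hat z_2\|\le a$, and \emph{fails} otherwise. If it fails and $a<\eta$, it ends here and is called \emph{short}; then $w_{k+1}=w_k$ and $a_{k+1}=\min\{4a,\eta\}$. Every other cycle is called \emph{full} and has 13 slots.

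\item \emph{Probing.} For $i=1,2,3$, apply $w=w_k+a\beta(\theta)e_i/h$ in slot $3i+1$. At the end of slot 12, form the vector $\hat p$ and the matrix $\hat G$ given by
\[
\hat p=\hat z_2-\hat z_1,\qquad \hat Ge_i=(\hat z_{3i+2}-\hat z_{3i-1}-3\hat p)/a .
\]

\item \emph{Correction.} The data are \emph{accepted} if the singular values of $\hat G$ lie in $[\varphi_1/2,2\varphi_2]$ and $q:=e_3-\hat G^{-1}(\hat z_{11}+\tfrac32\hat p)\ne0$. In that case set
\[
\xi=\Log q,\qquad w_{k+1}=\Proj\big(w_k-\hat G^{-1}\hat p/h\big).
\]
Otherwise set $\xi=0$ and $w_{k+1}=w_k$. In slot 13 apply
\[
w=(1-\theta)w_k+\theta w_{k+1}+\beta(\theta)\xi/h .
\]
Finally, set $a_{k+1}=\max\{a_{\min},e^{-13\lambda h}a\}$ if the cycle passed, and $a_{k+1}=\eta$ if it failed.
\end{enumerate}
The new baseline is meant to cancel the drift of $z$, and the pulse $\xi$ to cancel $z$ itself. Taking $\eta\le1/32$ ensures $a_k/2\le a_{k+1}\le4a_k$.

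\medskip\noindent\textit{Rate controller.}
For any $k_c>0$, the torque is
\begin{equation}\label{eq:torque}
\tau=-\frac{k_c\,s}{\varepsilon(t)-\|s\|}.
\end{equation}
On $[0,t_0]$, $\varepsilon(t)=\Lambda a_0+t_0-t$. In the first slot of cycle $k$, $\varepsilon$ moves linearly from its current value to $\Lambda a_k$, where it stays until the cycle ends. Thus $\varepsilon\le2\Lambda a_k$ in cycle $k$, and its slope there is at most $\Lambda a_k/h_k\le\Lambda\sqrt{P\eta}$ in magnitude.

\begin{lem}[\textbf{Rate loop}]\label{lem:rate}
Let $u$ and $\varepsilon>0$ be Lipschitz on $[0,\bar t\,]$, with $\|s(0)\|\le\varepsilon(0)/2$. Under A1 and A2, the solution of \eqref{eq:rot}, \eqref{eq:torque} exists on this interval and satisfies $\|s\|<\varepsilon$. The torque has a bound that depends only on $M,k_c,\mu_b,\|\tau_d\|_\infty$ and on upper bounds and Lipschitz constants of $\|u\|$, $u$ and $\varepsilon$.
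\end{lem}

\begin{proof}
While $\varrho:=\|s\|/\varepsilon<1$, the rate $\omega=u-b+s$ is bounded. Hence $\|\dot s-M^{-1}\tau\|+|\dot\varepsilon|\le L$, with $L$ depending only on the listed data. Where $s\neq0$,
\[
\varepsilon\dot\varrho\le-\|\tau\|/\lambda_{\max}(M)+L,\qquad \|\tau\|=k_c\varrho/(1-\varrho).
\]
Since $\varrho(0)\le1/2$, this gives $\|\tau\|\le\max\{k_c,\lambda_{\max}(M)L\}$. So $\varrho$ stays away from $1$, and the solution extends to the whole interval.
\end{proof}

\noindent\textit{Thrust-vector error dynamics.}
Let $w_b$ be $w$ without the terms containing $\beta$. It is continuous, and $\|w_b\|\le\bar w$. Define the drift
\[
p:=G(w_b-b\times e_3)-\dot T .
\]
For $t\ge t_0$, equations \eqref{eq:rot} and \eqref{eq:commands} give
\begin{align}
\dot G&=G\big(A(w-w_b)+N\big),\qquad N:=A(w_b)+(u_\psi e_3-b+s)^\wedge,\label{eq:G}\\
\dot z&=p+G(w-w_b)+G(s\times e_3).\label{eq:z}
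\end{align}
The perturbation level is
\begin{equation}\label{eq:delta}
\delta:=\frac{\|f_r\|_\infty}{m}+a_{\min}+\frac{4P\nu}{a_{\min}} .
\end{equation}
The choice $a_{\min}=0$ is allowed when $\nu=0$, and the last term is then zero. The controller does not use $\delta$. Write $z_k=z(t_k)$, $p_k=p(t_k)$, and
\[
a_*:=\delta/\eta,\qquad Y_k:=a_k+\|z_k\|+h_k\|p_k\|,\qquad W_k:=a_k+\|z_k\|+\|p_k\|^2/P .
\]
Note that $h_k\|p_k\|\le\sqrt{a_kW_k}$, so $Y_k\le2W_k$. Let $D(t)$ be the distance from $\ln f(t)$ to the interval $\ln\mathcal I$.

In the rest of this subsection and in the appendix, \emph{the constants in $O(\cdot)$ depend only on $\varphi_1$ and $\varphi_2$}. The next lemma shows that a correction is accurate when $a_k\ge a_*$, and that its size is limited by $a_k$ otherwise.

\begin{lem}[\textbf{One cycle}]\label{lem:cycle}
Assume A1--A3. Let $\eta$ be sufficiently small in terms of $\varphi_1,\varphi_2$, let $\delta\le\eta^3$, and let $f(t_k)\in[f_{\min},f_{\max}]$. Then $Y_k=O(1)$, and cycle $k$ has the following properties.
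\begin{enumerate}[(i)]
\item $\hat z_j=z_k+jh_kp_k+O(\eta a_k+\delta)$ for $j=1,2$. In particular, $Y_k=O(a_k+\delta)$ if the cycle passes.
\item Throughout the cycle, $z=O(Y_k)$ and $\dot w=O(P/\eta)$.
\item Throughout the cycle, the quantity
\[
\|z(t)-z_k-(t-t_k)p_k\|+h_k\|p(t)-p_k\|+h_k\|w(t)-w_b(t)\|
\]
is $O(\eta a_k)$ if the cycle is short, and $O(a_k)$ if it passes.
\item If the cycle is full and $a_k\ge a_*$, then $\|z_{k+1}\|+h_k\|p_{k+1}\|=O(\eta Y_k)$.
\item If the cycle is full, then $D(t_{k+1})=O(\eta)$, and $D(t)\le D(t_k)+O(\eta)$ throughout.
\end{enumerate}
\end{lem}

\begin{proof}
See Appendix \ref{app:cycle}.
\end{proof}

\begin{proposition}[\textbf{Stability of the thrust-vector loop}]\label{prop:inner}
Assume A1--A3. There is $\eta_0>0$, depending only on $f_{\min},f_{\max},m_1,m_2,\gamma$, such that the following holds for $\eta\le\eta_0$ and $\delta\le\eta^3$. The closed-loop solution exists for all $t\ge0$, each bounded interval contains finitely many cycles, $f\in[f_{\min},f_{\max}]$, and $w,\omega,\tau$ are bounded. Moreover, with $\mathcal E(t):=W_0e^{-\lambda(t-t_0)}+a_*$,
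\begin{equation}\label{eq:inner}
\|z\|+\|s\|/\Lambda=O(\mathcal E(t)),\qquad \|p\|^2+\|w-w_b\|^2\le K_1\mathcal E(t),\qquad t\ge t_0,
\end{equation}
where $K_1$ depends only on $\varphi_1,\varphi_2,\Lambda,\eta$.
\end{proposition}

\begin{proof}
\emph{Step 0: existence and input bounds.}
In each slot, $w$ and $\varepsilon$ are determined by earlier data, so Lemma \ref{lem:rate} extends the solution slot by slot. Since $a_k\ge a_0e^{-\lambda(t_k-t_0)}$, cycles cannot accumulate in finite time.

The slot length doubles between consecutive short cycles. Hence
\begin{equation}\label{eq:short}
t_k-t_j\le6h_{k-1}\le6h_k\qquad\text{if cycles }j,\dots,k-1\text{ are short}.
\end{equation}
Such a string changes $\ln f$ by at most $6\Lambda h_k\le6\eta$. Since $D(t_0)=0$, induction with Lemma \ref{lem:cycle}-(v) gives $D(t)=O(\eta)$, with one constant for all cycles. For small $\eta_0$ this keeps $f$ in $[f_{\min},f_{\max}]$, as the induction requires. By Lemma \ref{lem:cycle}-(ii), $w$ is uniformly Lipschitz. It equals $w_b$ at the ends of slots, so it is bounded. Lemma \ref{lem:rate} now bounds $\omega$ and $\tau$ on $[0,\infty)$.

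It remains to prove $W_k=O(\mathcal E(t_k))$ and to deduce \eqref{eq:inner}.

\smallskip
\emph{Step 1: if cycle $k-1$ passes and $a_{k-1}\ge a_*$, then $W_k=O(a_k)$ and cycle $k$ passes.}
Here $a_{k-1}/2\le a_k\le a_{k-1}$ and $\delta\le2\eta a_k$. Items (i) and (iv) of Lemma \ref{lem:cycle} give $\|z_k\|+h_k\|p_k\|=O(\eta a_k)$. Hence $W_k=O(a_k)$. By (i), both test readings of cycle $k$ are $O(\eta a_k)$, so the cycle passes if $\eta_0$ is small.

\smallskip
\emph{Step 2: if cycle $k-1$ passes and $a_{k-1}<a_*$, then $W_k=O(\mathcal E(t_k))$.}
We have $a_k<a_*$, and $z_k=O(a_*)$ by (i) and (ii). The drift $p_k$ needs a separate argument, because the corrections may have been wrong for a long time.

Let $i$ be the smallest index such that $a_i,\dots,a_k<a_*$. If $i\ge1$, the amplitude decreased after cycle $i-1$. That cycle therefore passed, and $W_i=O(a_*)$ by Step 1. Since $a_*\le\eta^2<\eta$, each of the cycles $i,\dots,k-1$ either is short or passes, and its slots are shorter than $h_*:=\sqrt{a_*/P}$. For $i\le l<k$ and $S=t_k-t_l$, summing (iii) and using $a_j=Ph_j^2$ gives
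\begin{equation}\label{eq:interp}
p_k-p_l=O(PS),\qquad z_k-z_l-Sp_k=O(PS^2).
\end{equation}
Suppose first that $t_k-t_i\le20h_*$. The first relation gives $\|p_k\|^2/P=O(W_i+a_*)$. This is $O(\mathcal E(t_k))$, also when $i=0$, because $20\lambda h_*\le1$.

Suppose instead that $t_k-t_i>20h_*$. The cycle containing the time $t_k-20h_*$ ends within $13h_*$ of that time. By \eqref{eq:short}, the short cycles that follow it last at most $6h_*$. So there is a passing cycle $l\ge i$ with $h_*\le S\le20h_*$. For this cycle $z_l=O(a_*)$ by (i). The second relation in \eqref{eq:interp} yields $p_k=O(a_*/h_*)$, that is, $\|p_k\|^2/P=O(a_*)$.

\smallskip
\emph{Step 3: if cycle $j$ fails, there is a first passing cycle $j'>j$. It satisfies $\lambda(t_{j'}-t_j)\le1$, and $W_k=O(W_j+\delta)$ for $j\le k\le j'$.}
Let $l\ge j$ be the first full cycle. For $j\le k\le l$, item (iii) and \eqref{eq:short} give
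\[
p_k=p_j+O(\eta Ph_k),\qquad z_k=z_j+(t_k-t_j)p_j+O(\eta a_k).
\]
Since $h_k\|p_j\|\le\sqrt{a_kW_j}$, it follows that
\[
W_k=O(a_k+W_j),\qquad \|z_k\|+h_k\|p_k\|=O\big(W_j+\sqrt{a_kW_j}+\eta a_k\big).
\]
If cycle $k$ fails, (i) then gives $a_k=O(W_j+\delta+\sqrt{a_kW_j}+\eta a_k)$. For small $\eta_0$ this implies $a_k=O(W_j+\delta)$. Either $l=j$, or cycle $l-1$ fails and $a_l\le4a_{l-1}$. So $W_k=O(W_j+\delta)$ for all $j\le k\le l$.

If cycle $l$ passes, take $j'=l$. Otherwise $a_l=\eta\le W_l$. Item (iv) and $Y_l=O(1)$ give $Y_{l+1}=O(\eta)$ and $W_{l+1}=O(\eta)$. If cycle $l+1$ also fails, (iv) gives $\|z_{l+2}\|+h_{l+2}\|p_{l+2}\|=O(\eta^2)$. Then $W_{l+2}=O(\eta)$, and cycle $l+2$ passes by (i). In every case $t_{j'}-t_j\le32\sqrt{\eta/P}\le1/\lambda$.

\smallskip
\emph{Step 4: conclusion.}
By Step 1, a maximal string of failing cycles starts either at $j=0$ or after a passing cycle with $a_{j-1}<a_*$. In both cases $W_j=O(\mathcal E(t_j))$, in the second by Step 2. Step 3 extends this bound to every failing cycle. The bound also holds at the first cycle $j'$ of every maximal string of passing cycles, by Step 3 or because $j'=0$. Along that string,
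\[
a_k\le a_{\min}+a_{j'}e^{-\lambda(t_k-t_{j'})}=O(\mathcal E(t_k)),
\]
and Steps 1 and 2 give $W_k=O(\mathcal E(t_k))$. Step 2 uses no bound from earlier strings, so the constants do not accumulate.

The function $\mathcal E$ changes by a factor of at most $2$ within a cycle. The first part of \eqref{eq:inner} thus follows from (ii) and $\|s\|\le2\Lambda a_k$. The second follows from (iii) in short and passing cycles. In the remaining cycles $W_k\ge\eta$, and it follows from the boundedness of $p$ and $w$.
\end{proof}

\subsection{Heading controller design}
Assume A4. For $\xi\in\mathbb R^3$ write $[\xi]=\xi_1+\mathrm i\xi_2\in\mathbb C$. Let $H=1/(1+\mu_b)$. At time $jH$, compute the alignment angle and, for $j\ge1$, the bias estimate
\[
\chi_j=\arg\sum_{i=1}^n\overline{[v_i]}\,[R_d^Tr_i],\qquad
\hat b_j=\frac1H\arg\exp\Big(\mathrm i\Big(\chi_{j-1}-\chi_j+\int_{(j-1)H}^{jH}(\omega_{g,3}-\omega_{d,3})\,dt\Big)\Big).
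\]
Start from any $\hat b_{-1}=\hat b_0\in[-\mu_b,\mu_b]$. At $t=(j+\theta)H$, $\theta\in[0,1]$, apply
\begin{equation}\label{eq:yaw}
u_\psi=\omega_{d,3}+(1-\theta)\hat b_{j-1}+\theta\hat b_j-\chi_j\beta(\theta)/H .
\end{equation}
Whatever the measurements are, this command is uniformly Lipschitz and bounded by $\bar u=\|\omega_d\|_\infty+8/H$. It is therefore admissible in \eqref{eq:commands}.

\begin{proposition}[\textbf{Stability of the heading loop}]\label{prop:yaw}
Assume A4 and the hypotheses of Proposition \ref{prop:inner}, and use \eqref{eq:yaw}. Suppose that, for some $r,d\ge0$,
\[
\|\rho-\rho_d\|+\|s\|\le\Theta(t):=re^{-\lambda t}+d,\qquad \|R(0)-R_d(0)\|+|\hat b_0-b_3|\le r .
\]
Then $\|R-R_d\|+|\omega_3-\omega_{d,3}|\le K_2\Theta(t)$ for all $t\ge0$, with $K_2$ independent of $r$, $d$ and the initial state.
\end{proposition}

\begin{proof}
Write $\approx$ for equality up to a constant multiple of $\Theta$. This function changes by a bounded factor over one period $H$. Let $\tilde R=R_d^TR$. The shortest rotation taking $e_3$ to $\tilde Re_3$ is at distance $\|\rho-\rho_d\|$ from $I_3$. So at each time there is an angle $\chi$ with
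\[
\|\tilde R-\exp(\chi e_3^\wedge)\|\le\|\rho-\rho_d\| .
\]
Put $J=[\tilde Re_1]$. Then $J\approx e^{\mathrm i\chi}$ and $\|R-R_d\|\le|J-1|+2\Theta$. Also $\|\omega\|\le\mathrm{const}+\|s\|$ and $\|\rho-\rho_d\|\le2$, so $\|\omega\|\,\|\rho-\rho_d\|\approx0$. Replacing $\tilde R$ by $\exp(\chi e_3^\wedge)$ on the right of $\dot{\tilde R}=\tilde R\omega^\wedge-\omega_d^\wedge\tilde R$ gives $\dot J\approx\mathrm i(\omega_3-\omega_{d,3})J$. Hence
\begin{equation}\label{eq:J}
J(t)\approx J(jH)\exp\Big(\mathrm i\int_{jH}^t(\omega_3-\omega_{d,3})\Big),\qquad jH\le t\le(j+1)H .
\end{equation}
Since $v_i=\tilde R^TR_d^Tr_i$, the sum defining $\chi_j$ is $\approx e^{\mathrm i\chi}\sum_i\|r_i\times\rho_d\|^2$. By A4, $e^{\mathrm i\chi_j}\approx J(jH)$. With \eqref{eq:J}, this gives $e^{\mathrm iH\hat b_j}\approx e^{\mathrm iHb_3}$ for $j\ge1$. Since $|Hb_3|\le1$, it follows that $\hat b_j\approx b_3$. The same holds for $j=-1,0$ by hypothesis.

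Now $\omega_3=u_\psi-b_3+s_3$, so \eqref{eq:yaw} gives $\omega_3-\omega_{d,3}\approx-\chi_j\beta(\theta)/H$. By \eqref{eq:J}, $J((j+1)H)\approx J(jH)e^{-\mathrm i\chi_j}\approx1$ for every $j\ge0$. Also $J(0)\approx1$. Thus $\chi_j\approx0$ for every $j$, and then $\omega_3\approx\omega_{d,3}$ and $J\approx1$ at all times.
\end{proof}

\subsection{Main result}
The size of the initial error is measured by
\[
\Delta_0:=\|\tilde x(0)\|+\|\tilde v(0)\|+\|z(0)\|+\|p(0)\|+\|s(0)\|+a_0 .
\]
Here $z(0)=F(0)-F_d(0)$ is the thrust-vector error and $s(0)$ is the rate error. The term $p(0)$ measures how well $w_0$ compensates the bias and the motion of $F_d$.

\begin{theorem}[\textbf{Global tracking from position and a biased gyro}]\label{thm:main}
Assume A1--A3. Choose any $\lambda,k_c>0$ and $\eta\in(0,\eta_0]$, with $\eta_0$ from Proposition \ref{prop:inner}. Apply \eqref{eq:outer}, \eqref{eq:commands}, the cycle 1--3 and \eqref{eq:torque} to the system \eqref{eq:trans}--\eqref{eq:rot}.

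There are $\delta_*,C>0$, depending only on $f_{\min},f_{\max},m_1,m_2,\gamma,\lambda,\eta$, and there are $K>0$ and $\alpha\in\mathcal K$, depending also on $\mu_b,\mu_d,\bar u$, such that the following holds for every initial state $(x,v,R,\omega)(0)$ whenever $\delta\le\delta_*$ in \eqref{eq:delta}.
\begin{enumerate}[(i)]
\item The solution exists for all $t\ge0$, with finitely many cycles in each bounded interval. The thrust stays in $[f_{\min},f_{\max}]$, and $\omega$ and $\tau$ are bounded.
\item For all $t\ge0$,
\begin{align}
\|\tilde x\|+\|\tilde v\|+\|F-F_d\|&\le\alpha(\Delta_0)e^{-\lambda t}+C\delta,\label{eq:main1}\\
\|\dot\rho-\dot\rho_d\|^2&\le\alpha(\Delta_0)e^{-\lambda t}+K\delta.\label{eq:main2}
\end{align}
\item If A4 also holds and $u_\psi$ is given by \eqref{eq:yaw}, then for all $t\ge0$,
\[
\|R-R_d\|+\|\omega-\omega_d\|^2\le\alpha(\Delta_0')e^{-\lambda t}+K\delta,
\]
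where $\Delta_0'=\Delta_0+\|R(0)-R_d(0)\|+|\hat b_0-b_3|$. In this item $\alpha$ and $K$ may also depend on $n$ and $c_0$.
\end{enumerate}
With $u_\psi=0$, items (i) and (ii) use only the measurements \eqref{eq:meas}. If $f_r=0$ and $\nu=a_{\min}=0$, then $\delta=0$ and the errors converge exponentially to zero for all admissible $b$, $f_s$ and $\tau_d$.
\end{theorem}

\begin{proof}
Take $\delta_*\le\eta^3$. Item (i) is then part of Proposition \ref{prop:inner}. In what follows, $K$ may increase from line to line.

On $[0,t_0]$ the thrust is constant, so $z$ and $p$ are bounded by $K$. If $t_0\le1$, then $\|\omega\|\le K$ on this interval, so $z$ and $p$ are $K$-Lipschitz there. If $t_0>1$, then $\Delta_0>1/2$. In both cases, since $t_0\le2\Delta_0$,
\[
\|z\|+\|p\|+\|s\|\le K\Delta_0\ \text{ on }[0,t_0],\qquad W_0\le K\Delta_0 .
\]
Let $\alpha_2(r)=Kre^{2\lambda r}$. Together with \eqref{eq:inner}, this gives for all $t\ge0$
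\begin{equation}\label{eq:all}
\|z\|\le\alpha_2(\Delta_0)e^{-\lambda t}+C_2\delta/\eta,\qquad
\|s\|+\|p\|^2+\|w-w_b\|^2\le\alpha_2(\Delta_0)e^{-\lambda t}+K\delta,
\end{equation}
where $C_2$ depends only on $\varphi_1,\varphi_2$.

By \eqref{eq:delta}, $\|f_r\|/m+\nu\le\delta$. Set $d=(1+C_2/\eta)\delta$, and reduce $\delta_*$ so that $d\le d_0$. Proposition \ref{prop:pos} applies with $r=\Delta_0+\alpha_2(\Delta_0)$. It bounds $\tilde x$, $\tilde v$, $y$ and $\dot y=\kappa(y_f-y)$. Since $F-F_d=z+y$, estimate \eqref{eq:main1} follows, and $C$ and $\delta_*$ have the stated dependence.

Next, $\dot\rho=R(\omega\times e_3)$ and $\omega=u-b+s$ give, for all $t\ge0$,
\[
\dot\rho=\frac{I_3-\rho\rho^T}{\|F\|}\Big(\dot F_d+\dot y+p+G(w-w_b+s\times e_3)\Big),\qquad
\dot\rho_d=\frac{I_3-\rho_d\rho_d^T}{\|F_d\|}\dot F_d .
\]
Both denominators are at least $\varphi_1$. Therefore
\[
\|\dot\rho-\dot\rho_d\|\le K\big(\|F-F_d\|+\|\dot y\|+\|p\|+\|w-w_b\|+\|s\|\big).
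\]
Square this inequality, and use \eqref{eq:all} and $(re^{-\lambda t}+K\delta)^2\le2r^2e^{-\lambda t}+2K^2\delta$. This gives \eqref{eq:main2}.

For (iii), $\|\rho-\rho_d\|\le2\|F-F_d\|/\varphi_1$. So \eqref{eq:main1} and \eqref{eq:all} supply the hypotheses of Proposition \ref{prop:yaw}, which bounds $R-R_d$ and $\omega_3-\omega_{d,3}$. The other two components of $\omega-\omega_d$ are bounded through \eqref{eq:main2} and the identity $(\omega-\omega_d)\times e_3=R^T\dot\rho-R_d^T\dot\rho_d$.
\end{proof}

Since $C$ and $\delta_*$ do not depend on $\mu_d$, the force disturbance need be neither small nor differentiable if some residual error is tolerated.

\begin{corollary}[\textbf{Uniformly continuous forces}]
Assume A1, A2 and $\nu=0$. Suppose that $F_0:=\ddot x_d+ge_3-f_d/m$ has a known modulus of uniform continuity, and that $f_{\min}+3\gamma\le m\|F_0\|\le f_{\max}-3\gamma$ for a known $\gamma>0$. For every $\epsilon>0$, the controller can be tuned, with $a_{\min}>0$, so that $\limsup_{t\to\infty}(\|\tilde x\|+\|\tilde v\|)\le\epsilon$ from every initial state.
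\end{corollary}

\begin{proof}
Let $d=\min\{\delta_*,\epsilon/C,\gamma/m_2\}$. Define $F_d(t)$ by averaging $F_0$ with a smooth kernel over a window that starts at $t$ and is so short that $\|F_d-F_0\|\le d/2$. The modulus of continuity gives a known bound $\mu_d$ on $\dot F_d$ and $\ddot F_d$. Hence A3 holds with $f_r=m(F_d-F_0)$ and $f_s=f_d-f_r$. Take $a_{\min}=d/2$ and apply \eqref{eq:main1}.
\end{proof}

\begin{remark}[Comparison with the two-vector controller]
The sensors of \citet{et} meet the measurement conditions of Theorem \ref{thm:main}-(iii). Under its hypotheses, position, velocity, attitude and angular velocity are all tracked, and no initial attitude is excluded. When $\delta=0$ the bias is recovered as well, since $\omega_g-\omega_d-b=\omega-\omega_d$. Their controller has the advantage of being smooth and free of probing, and their estimate of the angular-rate error is linear in the disturbance. Without vector measurements, the square root implicit in \eqref{eq:main2} is optimal, as shown below.
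\end{remark}

\begin{remark}[Size of the force disturbance]
No restriction on the size of $f_d$ is stated in \citet{et}, but every controller with bounded thrust needs one. At hover, a constant force with $\|mge_3-f_d\|>f_{\max}$ makes the error unbounded. The upper limit in A3 excludes this case with an arbitrarily small margin. The condition $\delta\le\delta_*$ on the remainder is an additional restriction, and $\delta_*$ is not claimed to be optimal. The function $\alpha$ cannot be linear, because the stopping distance grows quadratically with the initial speed.
\end{remark}

\begin{remark}[Implementation]
If $a_{\min}>0$, each slot lasts at least $\sqrt{a_{\min}/P}$, and the gain in \eqref{eq:torque} is bounded along each solution. For a known, sufficiently small noise level $\nu>0$, the choice $a_{\min}=2\sqrt{P\nu}$ gives $\delta=\|f_r\|_\infty/m+4\sqrt{P\nu}$. The initial corrections can demand large torques, and the probing torque need not vanish as $a_k\to0$. Gyro errors are covered only as far as they satisfy A2. The constants have not been optimized, and no simulations or experiments are reported.
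\end{remark}

\section{Worst-case scenarios}\label{sec:limits}

Consider any causal deterministic controller with $f\in[f_{\min},f_{\max}]$ that receives only $(x,v,\omega_g)$, without noise. It may know $m$, $M$ and the entire reference. Fix its initial state and that of the vehicle. The \emph{nominal run} is the solution with $b=f_d=\tau_d=0$. A \emph{$d$-run} is a solution with constant bias and $\|b\|,\|f_d\|,\|\tau_d\|\le d$, whose initial state differs from the nominal one only in $\omega(0)$, by at most $d$. For an error signal $e$, let
\[
\Gamma(d;e):=\limsup_{t\to\infty}\ \sup\{\|e(t)\|:\ d\text{-runs on }[0,t]\}.
\]
For $u_\psi=0$, $a_{\min}=0$ and small $d$, Theorem \ref{thm:main} gives $\Gamma(d;\tilde v)\le Cd/m$ and $\Gamma(d;\dot\rho-\dot\rho_d)\le\sqrt{Kd/m}$.

Suppose $f_{\min}+2\gamma<mg<f_{\max}-2\gamma$. The test reference consists of identical maneuvers separated by increasingly long stops:
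\begin{equation}\label{eq:ref}
x_d(t)=\sum_{j\ge1}\Phi(t-L_j)e_1,\qquad L_j=(j+2)! .
\end{equation}
Here $\Phi$ has a Lipschitz third derivative, vanishes outside $[0,2]$, and equals $c_\Phi t^4$ on $[0,1]$ with $c_\Phi>0$. It is scaled so that A3 holds with $f_s=0$.

\begin{theorem}[\textbf{Limits of tracking without vector measurements}]\label{thm:limits}
In items (i)--(iii), let the reference be \eqref{eq:ref}, and suppose that in the nominal run $\omega$ is bounded, $\tilde v\to0$ and $\rho-\rho_d\to0$.
\begin{enumerate}[(i)]
\item For every prescribed attitude $R_d(t)$ and every $d>0$, $\Gamma(d;R-R_d)\ge1$.
\item There is $c_1>0$ such that $\Gamma(d;\dot\rho-\dot\rho_d)\ge c_1\sqrt d$ for all small $d>0$.
\item If the controller reads $(x,v)$ only at instants at least $h_s>0$ apart, which it may choose, then there is $c_2>0$ such that $\Gamma(d;\tilde v)\ge c_2$ for every $d>0$.
\item Let $x_d$ be constant and let $M$ be a multiple of $I_3$. If the controller does not use $\omega_g$, and $\rho\to e_3$ exponentially in the nominal run, then for every $d>0$ some $d$-run has unbounded $\omega$.
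\end{enumerate}
\end{theorem}

\begin{proof}
\emph{A hidden rotation.}
Unprimed signals belong to the nominal run. Given a smooth function $\psi$ with $\psi(0)=0$, solve $\dot Q=\dot\psi\,Q\rho^\wedge$ with $Q(0)=I_3$. Set
\begin{gather*}
R'=QR,\qquad \omega'=\omega+\dot\psi e_3,\qquad b'=-\dot\psi e_3,\\
f_d'=f(I_3-Q)\rho,\qquad \tau_d'=\ddot\psi Me_3+(M\omega)^\wedge\omega-(M\omega')^\wedge\omega' .
\end{gather*}
Since $\rho^\wedge R=Re_3^\wedge$, the tuple $(x,v,R',\omega')$ solves \eqref{eq:trans}--\eqref{eq:rot} with these disturbances and the nominal inputs. Its measurements are the nominal ones, so it is a closed-loop solution. Differentiating $Q\exp(-\psi e_3^\wedge)$ gives
\begin{equation}\label{eq:Q}
\|Q-\exp(\psi e_3^\wedge)\|\le U(t):=\int_0^t|\dot\psi|\,\|\rho-e_3\|,\qquad
\|f_d'\|\le f_{\max}\big(U+\min\{|\psi|,2\}\|\rho-e_3\|\big).
\end{equation}

For (i)--(iii), take $\psi(t)=\pi t/L_j$ and let $j\to\infty$. The bias $b'$ is constant, and $b'$, $\tau_d'$ and $\omega'(0)-\omega(0)$ are $o(1)$. The maneuvers occupy a vanishing fraction of $[0,L_j+1]$ and $\rho-\rho_d\to0$, so $U(L_j+1)=o(1)$. On $[0,L_{j-1}+2]$ one has $\psi=o(1)$. On $[L_{j-1}+2,L_j]$ one has $\rho-e_3=o(1)$. For $t\in[0,1]$ one has $\|\rho_d(L_j+t)-e_3\|\le12c_\Phi t^2/g$. Hence, uniformly on $[0,L_j+1]$,
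\begin{equation}\label{eq:mask}
\|f_d'(t)\|\le\frac{24f_{\max}c_\Phi}{g}\max\{t-L_j,0\}^2+o(1).
\end{equation}
Moreover, $Q=Q_\pi+o(1)$ on $[L_j,L_j+1]$, where $Q_\pi=\mathrm{diag}(-1,-1,1)$.

\smallskip
\emph{Scenario 1: loss of heading.}
For large $j$, both solutions are $d$-runs on $[0,L_j]$. Since $\|R'(L_j)-R(L_j)\|\to2$, one of the two attitude errors is at least $1-o(1)$.

\smallskip
\emph{Scenario 2: onset of a maneuver.}
Let $t_d=(gd/(48f_{\max}c_\Phi))^{1/2}$, with $d$ so small that $t_d\le1$. By \eqref{eq:mask}, both solutions are $d$-runs on $[0,L_j+t_d]$ for large $j$. Since $\dot Q\rho=0$, one has $\dot\rho'=Q\dot\rho$. At the final time, therefore, $e_1^T(\dot\rho+\dot\rho')=o(1)$. So one of the two rate errors is at least $e_1^T\dot\rho_d(L_j+t_d)-o(1)$. For small $d$, $e_1^T\dot\rho_d(L_j+t_d)\ge12c_\Phi t_d/g$, which proves (ii).

\smallskip
\emph{Scenario 3: bounded sampling rate.}
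Consider the delay from $L_j$ to the next nominal reading. Either it exceeds some $\ell\in(0,1]$ along a subsequence, or it tends to zero. In the first case put $\ell_j=0$. In the second, let $\ell_j$ be this delay and put $\ell=\min\{1,h_s\}/2$. In both cases $\ell$ is independent of $d$, $\ell_j\to0$, and for infinitely many $j$ there is no reading in $(L_j+\ell_j,L_j+\ell]$.

Use $f_d'$ until $L_j+\ell_j$ and zero force disturbance afterwards. The measurements and inputs remain nominal until $L_j+\ell$. By \eqref{eq:mask}, this is a $d$-run for large $j$. Since $f\rho/m=\dot v+ge_3$ and $\tilde v\to0$, its velocity at $L_j+\ell$ differs from the nominal one by
\[
\int_{L_j+\ell_j}^{L_j+\ell}\frac fm(Q-I_3)\rho\,dt
=(Q_\pi-I_3)\int_{L_j+\ell_j}^{L_j+\ell}(\dot v+ge_3)\,dt+o(1)
=-8c_\Phi\ell^3e_1+o(1).
\]
This proves (iii) with $c_2=8c_\Phi\ell^3$.

\smallskip
\emph{Scenario 4: no gyro.}
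Take $\psi=\epsilon t^2/2$. The gyro is not read, so the bias may be set to zero. Here $\tau_d'=\epsilon Me_3$. By \eqref{eq:Q} and the exponential convergence of $\rho$, $\|f_d'\|_\infty\le\mathrm{const}\cdot\epsilon$. For small $\epsilon>0$, both solutions are therefore $d$-runs on $[0,\infty)$. Their angular velocities differ by $\epsilon te_3$, so at least one is unbounded.
\end{proof}

\section{Conclusion}\label{sec:conc}
Position and a biased gyro suffice for global position tracking of a quadrotor with unknown inertia. This holds when bounds on the mass, the bias and the bias rate are known, the required thrust vector is smooth and strictly inside the thrust limits, and the remaining force disturbance is small. With a constant bias and a known desired attitude, one suitably placed vector adds heading tracking. Without a vector, the heading cannot be tracked robustly, and the velocity estimate obtained here cannot hold at a bounded sampling rate.

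Two questions are left open: how to meet a prescribed torque limit with these sensors, and how large the nonsmooth part of the force disturbance may be.

\appendix
\section{Proof of Lemma \ref{lem:cycle}}\label{app:cycle}

Write $a,h,Y$ for $a_k,h_k,Y_k$, and let $G_k=G(t_k)$. The singular values of $G_k$ and the norm of $T$ lie in $[\varphi_1,\varphi_2]$. The following relations are used throughout:
\[
a\le\eta,\qquad \Lambda h\le\eta,\qquad \Lambda h^2\le(\Lambda h)^2=\eta^2a,\qquad h\|s\|\le2\eta a,\qquad N=O(\Lambda).
\]
The norms of $w_b,b,\dot b,\dot T,\ddot T,\ddot y$ are at most $\Lambda$. In particular, $z_k=O(1)$ and $hp_k=O(\eta)$, so $Y=O(1)$.

\medskip\noindent\textit{Before the correction.}
Let $t\le t_k+12h$, or $t\le t_k+3h$ in a short cycle. The integral of $\|w-w_b\|$ up to $t$ is at most $3a$, so \eqref{eq:G} gives $G(t)=G_k+O(\Lambda h+a)$. By the definition of $p$,
\[
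h(p(t)-p_k)=O\big(\Lambda h(\Lambda h+a)\big)=O(\eta a).
\]
Integrating \eqref{eq:z} gives
\begin{equation}\label{eq:zexp}
z(t)=z_k+(t-t_k)p_k+G_k\int_{t_k}^t(w-w_b)+O(\eta a).
\end{equation}
The second difference in \eqref{eq:reading} is the average of $\ddot{\tilde x}$ over two slots with a symmetric triangular weight, plus a noise term of norm at most $4\nu/h^2=4P\nu/a$. By \eqref{eq:err2} and \eqref{eq:delta},
\[
\hat z_j=\int_{-1}^1(1-|\theta|)\,z(t_k+(j+\theta)h)\,d\theta+O(\delta+\Lambda h^2).
\]
For $j\in\{1,2,5,8,11\}$ no pulse acts within this window. Hence
\begin{equation}\label{eq:readexp}
\hat z_j=z_k+jhp_k+aG_k\sum_{i\ge1:\ 3i+2\le j}e_i+O(\eta a+\delta).
\end{equation}
This proves (i). For short cycles, (ii) and (iii) are also proved.

\medskip\noindent\textit{Passing cycles.}
Here $\hat z_2=O(a)$ and $\hat p=O(a)$. If the data are accepted, then $\hat G$ and $\hat G^{-1}$ are $O(1)$. The identity
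\[
\hat z_{11}=\hat z_2+9\hat p+a\hat G(e_1+e_2+e_3)
\]
then gives $q=e_3+O(a)$, so $\xi=O(a)$ by \eqref{eq:log}. Since $\Proj$ is nonexpansive and fixes $w_k$, also $h(w_{k+1}-w_k)=O(a)$. Both bounds are trivial if the data are not accepted. Thus, in slot 13, $G=G_k+O(\Lambda h+a)$ and $h(p-p_k)=O(a)$. Integrating \eqref{eq:z} proves (iii) and $z=O(Y)$. Finally, $\dot w=O(a/h^2)=O(P)$, which completes (ii) for these cycles.

\medskip\noindent\textit{Full cycles with $a\ge a_*$.}
This case includes every full cycle that fails, since then $a=\eta\ge a_*$. Now $\delta\le\eta a$. Let $t'=t_k+12h$ and $z'=z(t')+hp_k/2$. Equations \eqref{eq:zexp} and \eqref{eq:readexp} give
\[
\hat p=hp_k+O(\eta a),\qquad \hat G=G_k+O(\eta),\qquad \hat z_{11}+\tfrac32\hat p=z'+O(\eta a).
\]
Since $z'=z_k+O(\eta)$ and $z_k=G_ke_3-T(t_k)$, it follows that $q=G_k^{-1}T(t_k)+O(\eta)$. For small $\eta$ the data are therefore accepted, and $\varphi_1/(2\varphi_2)\le\|q\|\le2\varphi_2/\varphi_1$. Also $z'=O(Y)$, so $q-e_3=O(Y)$, and $\xi=O(Y)$ by \eqref{eq:log}. Since $G(t')=\hat G+O(\eta)$,
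\[
G(t')(q-e_3)=-z'+O(\eta Y).
\]
Let $B(\theta)=\int_0^\theta\beta$. Variation of constants in \eqref{eq:G}, with $\xi=O(1)$, gives
\[
G(t'+\theta h)=G(t')\exp\big(B(\theta)A(\xi)\big)+O(\Lambda h)=G_k+O(\Lambda h+Y),\qquad 0\le\theta\le1 .
\]
By $A(\xi)e_3=\xi$ and \eqref{eq:log}, the effect of the last pulse is
\begin{equation}\label{eq:pulse}
\int_{t'}^{t'+h}G(w-w_b)\,dt=G(t')\big(\exp A(\xi)-I_3\big)e_3+O(\Lambda hY)=-z'+O(\eta Y).
\end{equation}
Continuity of $\Log$ is not used here, so this holds also when $F$ and $T$ point in opposite directions.

To estimate the drift, let $w^\circ=G_k^{-1}\dot T(t_k)+b(t_k)\times e_3$. Then $\|w^\circ\|\le\bar w$ and $p_k=G_k(w_k-w^\circ)$. Since $\Proj$ fixes $w^\circ$,
\[
h\|w_{k+1}-w^\circ\|\le\|G_k^{-1}hp_k-\hat G^{-1}\hat p\|=O(\eta Y).
\]
In slot 13, therefore,
\begin{equation}\label{eq:drift}
hp(t'+\theta h)=hG_k(w_b-w^\circ)+O\big(\Lambda h(\Lambda h+Y)\big)=(1-\theta)hp_k+O(\eta Y).
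\end{equation}
At $\theta=1$ this gives $hp_{k+1}=O(\eta Y)$. Integrating \eqref{eq:z} with \eqref{eq:pulse} and \eqref{eq:drift} gives
\[
z_{k+1}=z(t')+hp_k/2-z'+O(\eta Y)=O(\eta Y),
\]
which proves (iv). The same estimates give $z=O(Y)$ and $\dot w=O(Y/h^2)$ throughout the cycle. In a failing full cycle $h^2=\eta/P$, so (ii) holds in this last case too.

\medskip\noindent\textit{The thrust.}
In every full cycle $z_{k+1}=O(\eta)$. This follows from (i) and (ii) if the cycle passes, and from (iv) if it fails. Since $|f/m-\|T\||\le\|z\|$ and $m\|T\|\in\mathcal I$ by \eqref{eq:Tbounds}, we obtain $D(t_{k+1})=O(\eta)$. By \eqref{eq:commands},
\[
\ln f(t)=\ln f(t_k)+B\xi_3+O(\eta),
\]
where $B=0$ before slot 13 and $B=B(\theta)\in[0,1]$ within it. Hence $\ln f(t)=(1-B)\ln f(t_k)+B\ln f(t_{k+1})+O(\eta)$. The distance to an interval is a convex function, and (v) follows. \qed

\end{document}
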